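# Nikodym Sets and the Accuracy of Reduced Multidimensional Distribution Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The reduced cumulative distribution function (rCDF) of a random vector is the maximal Schur-concave lower bound on the probability that none of $n$ random constraints fails. For one constraint with a log-concave tail, it overstates the failure probability by a factor of at most $e$. This work studies how the factor grows with $n$. For log-concave marginal tails and arbitrary dependence, the worst factor is found exactly and is asymptotic to $\sqrt{2n\ln n}$. For concave functions of a log-concave vector in $\mathbb R^d$, the worst factor is less than 49 if $d=1$, lies between $c\ln n/(\ln\ln n)^3$ and $C\ln n$ for large $n$ if $d=2$, and is asymptotic to $\sqrt{2n\ln n}$ if $d\ge n$. For each fixed $d\ge2$ and all large $n$, a quantitative Nikodym set yields $n$ ellipsoids whose union has standard Gaussian measure $O((\ln\ln n)^{d+1}/(\ln n)^{d-1})$, although the rCDF of their quadratic constraint functions estimates the probability of avoiding them as zero. No Schur-concave lower bound does better on these examples.

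**Keywords** Reduced CDF · Buffered probability of exceedance · Joint chance constraint · Log-concavity · Nikodym set · Directional maximal operator

## 1 Introduction

Safety requirements usually concern many failure modes at once. A structure has to withstand each of $n$ loads, whose individual distributions may be well understood while their dependence is not. A vehicle with an uncertain position has to stay outside each of $n$ convex zones. In both examples there is a random vector $\mathbf X=(X_1,\dots,X_n)$, failure occurs when some $X_i$ is nonnegative, and the quantity of interest is

$$p(\mathbf X)=\mathbb P[\max_i X_i\ge0]=1-\mathbb P[\mathbf X<\mathbf 0].$$

Grechuk, Zabarankin, Mafusalov and Uryasev [10] proposed replacing the multivariate cumulative distribution function (CDF) in such requirements by the *reduced CDF (rCDF)*

$$\underline F_{\mathbf X}(\mathbf x)=\sup_{\mathbf a\in\mathbb R^n_+}\mathbb E[\min\{1,a_1(x_1-X_1),\dots,a_n(x_n-X_n)\}].$$

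The threshold $\mathbf x$ can be absorbed into $\mathbf X$. With $z^+=\max\{0,z\}$, the resulting estimate of the failure probability is

$$\overline p(\mathbf X)=1-\underline F_{\mathbf X}(\mathbf 0)=\inf_{\mathbf a\in\mathbb R^n_+}\mathbb E[\max_i a_iX_i+1]^+\ \ge\ p(\mathbf X).\tag{1}$$

They proved that on an atomless probability space, $\overline p$ is the minimal Schur-convex upper bound for $p$. Minimality does not say how far apart the two quantities are.

For one random variable (r.v.), $\overline p$ is the *buffered probability of exceedance (bPOE)* [14]. If $u\mapsto\mathbb P[X\ge u]$ is log-concave, then $\overline p(X)\le e\,p(X)$, and the constant is sharp. This inequality goes back to Kemperman; see [2, 17]. It covers every concave function of a log-concave random vector. For $n$ such r.v.'s, the Bonferroni argument used for joint chance constraints [15] gives

$$\overline p(\mathbf X)\le\sum_{i=1}^n\overline p(X_i)\le en\,p(\mathbf X).\tag{2}$$

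Optimizing the scales $a_i$ in order to improve on Bonferroni bounds is an idea of Chen et al. [4], developed by Zymler et al. [20]. Deo and Murthy [6] study the cost of conditional value-at-risk (CVaR) approximations for a fixed problem as the risk level tends to zero. Chen and Jiang [3] scale scenarios rather than constraints. We are not aware of an improvement of (2) under the assumptions above, or of a lower bound that grows with $n$.

This work gives both. If only the marginal tails are assumed log-concave, the optimal replacement for $en$ in (2) is an explicit constant $\kappa_n\sim\sqrt{2n\ln n}$. If the $X_i$ are concave functions of $d$ jointly log-concave risk factors, the optimal constant $\rho_d(n)$ behaves as follows for large $n$.

| Number of risk factors | Lower bound for $\rho_d(n)$ | Upper bound for $\rho_d(n)$ |
|---|---|---|
| $d=1$ | $e$ | $18e$ |
| $d=2$ | $c\ln n/(\ln\ln n)^3$ | $C\ln n$ |
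| fixed $d\ge3$ | $c_d(\ln n)^{d-1}/(\ln\ln n)^{d+1}$ | $\kappa_n$ |
| $d\ge n$ | $(1-o(1))\sqrt{2n\ln n}$ | $(1+o(1))\sqrt{2n\ln n}$ |

The main result is the lower bound in fixed dimension. It needs only a Gaussian vector and ellipsoidal zones, and in the plane it is optimal up to a power of $\ln\ln n$.

The underlying geometry is that of Kakeya and Nikodym sets [16]. As in Fefferman's work [8], thin convex sets can have a small union while their extensions have a large one. Keich [12] constructed planar Kakeya sets whose $w$-neighborhoods have area $O(1/\ln(1/w))$. Fernández-Delgado and de la Salle [9] and Altaf [1] obtained volume $O((\ln(1/w))^{1-d})$ in $\mathbb R^d$, and [1] also studies truncated Nikodym sets.

Here the extensions must cover a whole cube while having a very small relative length $t$. Using a separate Kakeya set for each slab of width $t$ would cost a factor $1/t$, which would erase the gain. We construct a set, adapted to one prescribed thickness $w$, whose volume bound depends on $t$ only through a power of $\ln(1/t)$. It uses digit expansions with moving pivots, a device found in [12, 19].

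The paper has four sections and three appendices. Section 2 treats arbitrary dependence. Section 3 treats concave functions of a log-concave vector. Section 4 gives the consequences for optimization problems. Appendices A, B and C contain the longer proofs.

## 2 The sharp bound for log-concave marginal tails

All random vectors are integrable. Lebesgue measure is denoted by $|\cdot|$, and $I_A$ is the indicator of a set $A$. Neither $p$ nor $\overline p$ changes when a component is repeated or multiplied by a positive constant.

All lower bounds below use the elementary half of the dual representation in [10]: if r.v.'s $W_i\ge0$ satisfy $\sum_iW_i\le1$ and $\mathbb E[X_iW_i]\ge0$ for every $i$, then

$$\overline p(\mathbf X)\ge\sum_{i=1}^n\mathbb E[W_i].\tag{3}$$

This follows by taking expectations in $[\max_i a_iX_i+1]^+\ge\sum_iW_i(a_iX_i+1)$.

**Definition 1** A random vector $\mathbf X$ has *log-concave marginal tails* if $u\mapsto\mathbb P[X_i\ge u]$ is log-concave on $\mathbb R$ for every $i$.

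All upper bounds use the following choice of scales.

**Proposition 2.1** *Let $\mathbf X$ have log-concave marginal tails, let $p=p(\mathbf X)<1$, and let $p_i=\mathbb P[X_i\ge0]$. There exist $\alpha_i\in(0,\infty]$, infinite exactly when $X_i\le0$ almost surely, such that $Z_i=\alpha_iX_i$, with $\infty\cdot0=0$, satisfies*

$$\mathbb P[Z_i\ge u]\le p_ie^{-u},\qquad u\in\mathbb R.\tag{4}$$

*For $Z=\max_iZ_i$ and every $b>0$,*

$$\mathbb E[Z^+]\le(1+\ln n)\,p,\qquad \overline p(\mathbf X)\le\frac1b\left(\mathbb E[Z^+]+\int_0^b\mathbb P[Z\ge-u]\,du\right).\tag{5}$$

**Proof** If $\mathbb P[X_i>0]>0$, the concave function $\ln\mathbb P[X_i\ge u]$ is finite near $0$ and lies below a supporting line $\ln p_i-\alpha_iu$. The function tends to $0>\ln p_i$ as $u\to-\infty$, so $\alpha_i>0$ and (4) follows. If $X_i\le0$ almost surely, (4) holds with $\alpha_i=\infty$.

For $u\ge0$ we have $\mathbb P[Z\ge u]\le p\min\{1,ne^{-u}\}$. Integration gives the first inequality in (5).

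The right-hand side of the second inequality equals $\mathbb E[Z/b+1]^+$. It is obtained from (1) with $a_i=\alpha_i/b$, where infinite values are reached by dominated convergence. ∎

Let $\psi(b)=\int_0^bue^u\,du=be^b-e^b+1$. For $\theta>0$, define

$$\kappa(n,\theta)=1+n(e^b-1),\quad\text{where } b>0 \text{ solves } n\psi(b)=\theta,\tag{6}$$

and put $\kappa_n=\kappa(n,1+\ln n)$. Since $\psi(b)\sim b^2/2$ as $b\to0$,

$$\kappa(n,\theta_n)\sim\sqrt{2n\ln n}\qquad\text{whenever }\theta_n\sim\ln n.\tag{7}$$

**Proposition 2.2** *If $\mathbf X$ has log-concave marginal tails, then $\overline p(\mathbf X)\le\kappa_n\,p(\mathbf X)$. For every $n$ and every $\varepsilon\in(0,1/\kappa_n]$, equality holds for some $\mathbf X$ with shifted exponential marginals and $p(\mathbf X)=\varepsilon$.*

**Proof** Let $n\psi(b)=1+\ln n$. We may assume that $p=p(\mathbf X)<1$. By (4), for $u\ge0$,

$$\mathbb P[Z\ge-u]\le p+\sum_i\mathbb P[-u\le Z_i<0]\le p+np(e^u-1).$$

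Therefore (5) gives

$$\overline p(\mathbf X)\le\frac pb\Big(n\psi(b)+b+n(e^b-1-b)\Big)=\kappa_n\,p.$$

The example uses the maximal dependence of Lai and Robbins [13] separately above and below the threshold. In $(0,1]$ with Lebesgue measure, choose disjoint intervals $A_1,\dots,A_n,B_1,\dots,B_n$ with $|A_i|=\varepsilon/n$ and $|B_i|=\varepsilon(e^b-1)$. Their total length is $\kappa_n\varepsilon\le1$. Let $A=\bigcup_iA_i$.

By rearranging finitely many intervals, construct a uniform r.v. $V_i$ that maps $A_i$, $A\setminus A_i$ and $B_i$ onto $(0,\varepsilon/n]$, $(\varepsilon/n,\varepsilon]$ and $(\varepsilon,\varepsilon e^b]$, respectively. Then $X_i=\ln(\varepsilon/V_i)$ is a shifted exponential r.v. with $\{X_i\ge0\}=A$, and

$$\mathbb E[X_iI_{A_i\cup B_i}]=\frac\varepsilon n(1+\ln n)-\varepsilon\psi(b)=0.$$

Thus $p(\mathbf X)=\varepsilon$, and (3) with $W_i=I_{A_i\cup B_i}$ yields $\overline p(\mathbf X)\ge\kappa_n\varepsilon$. ∎

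Table 1 compares $\kappa_n$ with the constant in (2).

**Table 1** The sharp constant and the Bonferroni constant

| $n$ | 1 | 2 | 5 | 10 | 100 | 1000 |
|---|---|---|---|---|---|---|
| $\kappa_n$ | 2.72 | 4.12 | 6.92 | 10.2 | 36.3 | 129 |
| $en$ | 2.72 | 5.44 | 13.6 | 27.2 | 272 | 2718 |

## 3 The lower and upper bounds for concave constraints

**Definition 2** Let $\rho_d(n)$ be the least constant $\rho$ such that $\overline p(\mathbf X)\le\rho\,p(\mathbf X)$ for every integrable vector

$$\mathbf X=\mathbf h(\boldsymbol\xi)=(h_1(\boldsymbol\xi),\dots,h_n(\boldsymbol\xi)),$$

where $\boldsymbol\xi$ has a log-concave density on $\mathbb R^d$ and the functions $h_i:\mathbb R^d\to\mathbb R$ are concave.

Prékopa's theorem [18] states that marginals of a log-concave function are log-concave. If $f$ is the density of $\boldsymbol\xi$, the theorem applies to $(\mathbf z,u)\mapsto f(\mathbf z)I_{\{h_i(\mathbf z)\ge u\}}$ and shows that $\mathbf h(\boldsymbol\xi)$ has log-concave marginal tails. Hence $\rho_d(n)\le\kappa_n$. Also, $\rho_d(n)$ is nondecreasing in $n$ and $d$, because one can repeat constraints and append unused independent risk factors.

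### 3.1 Many risk factors

**Proposition 3.1** *Let $H_n=\sum_{k=1}^n1/k$. If $d\ge n$, then*

$$\kappa(n,H_n)\le\rho_d(n)\le\kappa(n,1+\ln n).$$

*In particular, $\rho_d(1)=e$, and $\rho_d(n)\sim\sqrt{2n\ln n}$ uniformly over $d\ge n$.*

**Proof** It suffices to prove the lower bound for $d=n$. Let $n\psi(b)=H_n$, and let $\xi_1+b,\dots,\xi_n+b$ be independent standard exponential r.v.'s. For $M>0$, define the concave functions

$$h_i(\mathbf z)=z_i-M\sum_{j\ne i}[-z_j]^+.$$

Let $A=\{\boldsymbol\xi\ge\mathbf 0\}$, and let $A_i$ be the part of $A$ on which $\xi_i$ is the unique largest component. Let $B_i$ be the event that $\xi_i$ is the only negative component. The events $A_i$, $B_i$ are all disjoint, and $h_i(\boldsymbol\xi)=\xi_i$ on $A_i\cup B_i$.

Given $A$, the components are independent standard exponential r.v.'s, so their maximum has mean $H_n$. Consequently,

$$\mathbb E[\xi_iI_{A_i}]=\frac{H_n}n\,\mathbb P[A],\qquad\mathbb E[\xi_iI_{B_i}]=-\psi(b)\,\mathbb P[A],\qquad\mathbb P[B_i]=(e^b-1)\,\mathbb P[A].$$

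By (3), $\overline p(\mathbf h(\boldsymbol\xi))\ge\kappa(n,H_n)\mathbb P[A]$ for every $M$. As $M\to\infty$, each event $\{h_i(\boldsymbol\xi)\ge0\}$ decreases to $A$, so $p(\mathbf h(\boldsymbol\xi))\to\mathbb P[A]$. The asymptotic statement follows from (7). ∎

### 3.2 A fixed number of risk factors

**Proposition 3.2** *For all $n\ge2$, we have $\rho_1(n)\le18e$ and $\rho_2(n)\le C\ln n$, where $C$ is an absolute constant.*

**Proof** See Appendix A.

A function $h$ will be called *ellipsoidal* if $h(\mathbf z)=1-(\mathbf z-\mathbf c)^\top S(\mathbf z-\mathbf c)$ with $S$ positive definite. The corresponding constraint fails when $\boldsymbol\xi$ falls in an ellipsoid. Put

$$\Lambda_d(n)=\frac{(\ln n)^{d-1}}{(\ln\ln n)^{d+1}}.$$

**Proposition 3.3** *For every $d\ge2$, there exist $c_d>0$ and $n_d$ such that the following statements hold for all $n\ge n_d$.*

*(i) Let $\boldsymbol\xi$ be a random vector in $\mathbb R^d$ with finite second moments and a density that is continuous and positive at some point. For every $\varepsilon>0$, there are $n$ ellipsoidal functions such that $\mathbf X=\mathbf h(\boldsymbol\xi)$ satisfies*

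$$0<p(\mathbf X)<\varepsilon,\qquad\overline p(\mathbf X)\ge c_d\Lambda_d(n)\,p(\mathbf X).$$

*(ii) Let $\boldsymbol\xi$ be standard Gaussian in $\mathbb R^d$. There are $n$ ellipsoidal functions such that $\mathbf X=\mathbf h(\boldsymbol\xi)$ satisfies*

$$\mathbb P[\mathbf X<\mathbf 0]\ge1-\frac1{c_d\Lambda_d(n)},\qquad\underline F_{\mathbf X}(\mathbf 0)=0.$$

*In particular, $\rho_d(n)\ge c_d\Lambda_d(n)$.*

**Proof** See Appendix C.

Propositions 3.2 and 3.3 show that $\rho_2(n)=(\ln n)^{1+o(1)}$, and that $\rho_d(n)$ is bounded in $n$ if and only if $d=1$.

The ellipsoids lie inside the following set. Every point of the unit cube has a thin tube in this set that points at it and stops just short of it.

**Proposition 3.4** *Let $d\ge2$, $m\ge2$ and $q\ge4$ be integers, and put $L=2mq$, $t=2^{-m}$ and $w=2^{-L}$. There exist a function $\sigma:[0,1)^2\to[-4,0]$ and a compact set $N\subset\mathbb R^d$ with*

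$$|N|\le2m^2(500/q)^{d-1}\tag{8}$$

*and with the following property. For $\mathbf z=(x,y_1,\dots,y_{d-1})\in[0,1)^d$, let $\mathbf v(\mathbf z)=(1,\sigma(x,y_1),\dots,\sigma(x,y_{d-1}))$. Then*

$$\mathbf z+s\,\mathbf v(\mathbf z)+(0,\mathbf u)\in N\qquad\text{for all } t\le s\le3/4,\ \ \mathbf u\in[-w,w]^{d-1}.$$

**Proof** See Appendix B.

**Remark** Up to a constant depending on $d$, the bound (8) equals $(\ln(1/t))^{d+1}/(\ln(1/w))^{d-1}$.

## 4 Consequences for optimization problems

Let $\mathbf X_{\mathbf w}=\mathbf h(\mathbf w;\boldsymbol\xi)$ depend on a decision $\mathbf w$. Suppose that $\boldsymbol\xi$ has a log-concave density on $\mathbb R^d$ and that every $h_i(\mathbf w;\cdot)$ is concave. Then, for every risk level $\varepsilon$,

$$\{\mathbf w:p(\mathbf X_{\mathbf w})\le\varepsilon/\rho_d(n)\}\subseteq\{\mathbf w:\underline F_{\mathbf X_{\mathbf w}}(\mathbf 0)\ge1-\varepsilon\}\subseteq\{\mathbf w:p(\mathbf X_{\mathbf w})\le\varepsilon\}.$$

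If only the marginal tails are log-concave, the same inclusions hold with $\kappa_n$ in place of $\rho_d(n)$. In the opposite direction, Proposition 3.3(ii) gives systems whose failure probability tends to zero as $n\to\infty$ but which violate the rCDF constraint for every $\varepsilon<1$.

A different Schur-concave bound cannot remove these losses. Write $\mathbf Y\le_{cx}\mathbf X$ if $\mathbb E[g(\mathbf Y)]\le\mathbb E[g(\mathbf X)]$ for all convex $g$. A functional $G$ is Schur-concave if $\mathbf Y\le_{cx}\mathbf X$ implies $G(\mathbf X)\le G(\mathbf Y)$. By [10, Proposition 2.5], on an atomless probability space,

$$\underline F_{\mathbf X}(\mathbf 0)=\inf_{\mathbf Y\le_{cx}\mathbf X}\mathbb P[\mathbf Y<\mathbf 0].$$

Hence every Schur-concave $G$ with $G(\mathbf Y)\le\mathbb P[\mathbf Y<\mathbf 0]$ for all $\mathbf Y$ satisfies $1-G\ge\overline p$. The lower bounds in Propositions 2.2, 3.1 and 3.3 therefore apply to every such $G$.

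**Remark** Two gaps remain open. In the plane, our bounds differ by a factor of order $(\ln\ln n)^3$. For fixed $d\ge3$, we have no upper bound better than $\kappa_n$.

## Appendix

### A. Proof of Proposition 3.2

Let $\mu$ be the law of $\boldsymbol\xi$, and let $f$ be the upper semicontinuous version of its log-concave density. The sets $\{f\ge c\}$, $c>0$, are compact and convex.

For a closed convex set $D$ with $\mu(D)>0$, let $\mathbf z_D$ maximize $f$ on $D$, and put

$$M_D=f(\mathbf z_D),\qquad D(s)=D\cap\{f\ge M_De^{-s}\},\qquad v_D=M_D|D(1)|.$$

For $s\ge1$, log-concavity gives

$$\mathbf z\in D(s)\ \Longrightarrow\ \mathbf z_D+(\mathbf z-\mathbf z_D)/s\in D(1).\tag{9}$$

Fubini's theorem gives $\mu(D\setminus D(s))\le M_D\int_s^\infty e^{-u}|D(u)|\,du$. Consequently, for $s\ge1$,

$$|D(s)|\le s^d|D(1)|,\qquad v_D\le e\,\mu(D),\qquad\mu(D\setminus D(s))\le v_D\int_s^\infty u^de^{-u}\,du.\tag{10}$$

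We may assume that $p=p(\mathbf h(\boldsymbol\xi))<1$. With $\alpha_i$ and $Z$ from Proposition 2.1, define

$$K_i=\{h_i\ge0\},\qquad D_i=\{h_i\ge-1/\alpha_i\},\qquad E=\bigcup_iK_i.$$

The sets $K_i\subseteq D_i$ are closed and convex, and $\mu(E)=p$. By (4), and by (5) with $b=1$,

$$\mu(D_i)\le e\,\mu(E\cap D_i),\qquad\overline p(\mathbf h(\boldsymbol\xi))\le\mathbb E[Z^+]+\mu\Big(\bigcup_iD_i\Big).\tag{11}$$

Sets $D_i$ of $\mu$-measure zero can be ignored.

**The case $d=1$.** A minimal subfamily of the intervals $D_i$ with the same union covers each point at most twice. Thus (11) gives $\mu(\bigcup_iD_i)\le2ep$. It remains to show that $\mathbb E[Z^+]\le16ep$.

Only indices with $\alpha_i<\infty$ contribute to $Z^+$. Fix one of them and write $g=\alpha_ih_i$ and $K=K_i$, so that $\mu(K)>0$. The mean of a nonnegative concave function on a bounded interval is at least half of its maximum. With (4) and (10), this yields

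$$\frac{v_K}{2e}\max_{K(1)}g\le\int_Kg\,d\mu\le\mu(K)\le(1+2/e)\,v_K\le2v_K.$$

Hence $g\le4e$ on $K(1)$. By (9), concavity and $g\ge0$ on $K$, we get $g\le4es$ on $K(s)$ for all $s\ge1$. Equivalently,

$$g\le4e\max\{1,\ln(M_K/f)\}\quad\text{on }K\cap\{f>0\}.$$

Let $J$ be a connected component of the union of these intervals $K_i$. Then $M_{K_i}\le M_J$ whenever $K_i\subseteq J$. By (10),

$$\int_J\max\{1,\ln(M_J/f)\}\,d\mu=\mu(J)+\int_1^\infty\mu(J\setminus J(s))\,ds\le\mu(J)\Big(1+e\int_1^\infty(s+1)e^{-s}ds\Big)=4\mu(J).$$

Summing over the components gives $\mathbb E[Z^+]\le16ep$.

**The case $d=2$.** In this part, $C$ denotes absolute constants. By (5) and (11), it suffices to prove that $\mu(\bigcup_iD_i)\le C\,\mu(E)\ln n$.

We use the following theorem of Katz [11]; see also [7, Sect. 1.3]. *For any set of at most $n$ directions in the plane, $n\ge2$, let $\mathcal Mg(\mathbf z)$ be the supremum of the averages of $|g|$ over rectangles that contain $\mathbf z$ and have a side in one of these directions. Then*

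$$|\{\mathcal Mg>\theta\}|\le C\,\theta^{-2}\|g\|_2^2\ln n\qquad\text{for all }g\in L^2(\mathbb R^2),\ \theta>0.$$

Every planar convex body lies in a rectangle of at most twice its area, with one side parallel to a diameter. Therefore, for a Borel set $E'$ and at most $n$ planar convex bodies $G_i$,

$$|E'\cap G_i|\ge\theta|G_i|\ \text{ for all } i\quad\Longrightarrow\quad\Big|\bigcup_iG_i\Big|\le C\,\theta^{-2}|E'|\ln n.\tag{12}$$

We transfer (12) from Lebesgue measure to $\mu$. Since $\int_7^\infty u^2e^{-u}du<1/(2e^2)$, relations (10) and (11) imply $\mu(E\cap D_i(7))\ge v_{D_i}/(2e^2)$. Hence

$$|E\cap D_i(7)|\ge|D_i(1)|/15.$$

For $k\in\mathbb Z$, put

$$\mathcal I_k=\{i:e^{k-1}<M_{D_i}\le e^k\},\qquad E_k=E\cap\{e^{k-8}<f\le e^k\},\qquad G_{k,s}=\bigcup_{i\in\mathcal I_k}D_i(s).$$

If $i\in\mathcal I_k$, then $E\cap D_i(7)\subseteq E_k$. By (10), it follows that $|E_k\cap D_i(s)|\ge|D_i(s)|/(15s^2)$ for $s\ge7$. Thus (12) gives

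$$|G_{k,s}|\le Cs^4|E_k|\ln n,\qquad s\ge7.$$

We have $f\le e^k$ on $G_{k,7}$ and $f\le e^{k-s}$ on $G_{k,s+1}\setminus G_{k,s}$. Consequently,

$$\mu\Big(\bigcup_{i\in\mathcal I_k}D_i\Big)\le e^k|G_{k,7}|+\sum_{s=7}^\infty e^{k-s}|G_{k,s+1}|\le Ce^k|E_k|\ln n\le C\,\mu(E_k)\ln n.$$

Each point of $E$ belongs to at most eight of the sets $E_k$. Summation over $k$ finishes the proof. ∎

### B. Proof of Proposition 3.4

We expand $y$ in digits and attach to each digit an affine function that vanishes at some abscissa, its pivot. The pivots approach $x$ in $m$ stages. Distant pivots depend only on a coarse rounding of $x$, so many starting points share the distant parts of their tubes.

**Step 1: pivots.** Write $j\in\{0,\dots,L-1\}$ as $j=2q\ell+i$, with $0\le\ell<m$ and $0\le i<2q$. We call $\ell$ the *stage* of $j$, and we call $j$ *active* if $i<q$. Put

$$r_j=2^{-\ell-\min\{i,q\}/q},\qquad\lambda=\frac12\Big(1+\frac1{mq}\Big).$$

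Then $r_0=1$ and $r_{L-1}=t$. For $j<L-1$, we have $r_{j+1}=2^{-1/q}r_j$ if $j$ is active, and $r_{j+1}=r_j$ otherwise. Since $2^{1/q}\le1+1/q$, we have $2^{1/q}\lambda\le\frac54\cdot\frac9{16}<\frac34$. Therefore

$$\frac{\lambda^j}{r_j}\le\Big(\frac34\Big)^{j-k}\frac{\lambda^k}{r_k}\quad\text{for }j\ge k,\qquad\text{and}\qquad(2\lambda)^L\le e^2.\tag{13}$$

For $x\in[0,1)$ and $j$ of stage $\ell$, let $x_j$ be the largest multiple of $2^{-\ell}/(4m)$ not exceeding $x$. These grids are nested. Hence $x_j$ is nondecreasing in $j$, and $x_k$ determines $x_0,\dots,x_k$. Also,

$$0\le x-x_j<\frac{r_j}{2m}.\tag{14}$$

Define the affine functions

$$c_j(\zeta)=\lambda^j\,\frac{x_j+r_j-\zeta}{r_j},\qquad\zeta\in\mathbb R.$$

**Step 2: a line through every point.** Write $c_j(x)=\lambda^j\beta_j$, where $\beta_j=1-(x-x_j)/r_j\in(3/4,1]$. By (14),

$$\beta_{j+1}\ge1-2^{1/q}\,\frac{x-x_j}{r_j}\ge\beta_j-\frac1{2mq}.$$

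It follows that $2\lambda\beta_{j+1}=\beta_{j+1}+\beta_{j+1}/(mq)\ge\beta_j$, that is, $c_j(x)\le2c_{j+1}(x)$.

Let $y\in[0,1)$, so that $y<2c_0(x)$. For $j=0,\dots,L-1$ in turn, subtract $c_j(x)$ from the current remainder if the result is nonnegative. A remainder in $[0,2c_j(x))$ is thereby moved into $[0,c_j(x))$. By induction, we obtain digits $\epsilon_j\in\{0,1\}$ with

$$y=y^*+\sum_{j=0}^{L-1}\epsilon_jc_j(x),\qquad0\le y^*<\lambda^{L-1}.$$

The graph of $\varphi(\zeta)=y^*+\sum_j\epsilon_jc_j(\zeta)$ is a line through $(x,y)$. Define $\sigma(x,y)=-\sum_j\epsilon_j\lambda^j/r_j$ to be its slope. By (13), $\sigma(x,y)\in[-4,0]$.

**Step 3: concentration near a pivot.** Let $\zeta=x+s$ with $t\le s\le3/4$. Then $x_{L-1}+r_{L-1}\le\zeta<x_0+r_0$. Hence there is an index $k$, depending only on $x$ and $\zeta$, such that

$$x_{k+1}+r_{k+1}\le\zeta<x_k+r_k.$$

This forces $r_{k+1}<r_k$, so $k$ is active. Thus $k+q\le L-1$ and $x_k=\dots=x_{k+q}$. In particular, $\zeta\in[x_k+r_{k+1},x_k+r_k]$.

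We claim that

$$|x_j+r_j-\zeta|\le\frac{j-k}q\,r_k\qquad\text{for all }j>k.\tag{15}$$

For $j\le k+q$, the left-hand side is at most $r_k-r_j\le(1-2^{-(j-k)/q})r_k$, which gives (15). For $j>k+q$, it suffices to note that $-r_k\le x_j+r_j-\zeta\le x-x_k\le r_k$.

By (13) and (15),

$$\sum_{j>k}|c_j(\zeta)|\le\frac{\lambda^k}q\sum_{i\ge1}i\Big(\frac34\Big)^i=\frac{12\lambda^k}q.$$

Moreover, $y^*+w\le2\lambda^{L-1}\le2\lambda^k(3/4)^q\le4\lambda^k/q$. Therefore, for $|u|\le w$, the number $\varphi(\zeta)+u$ lies within $16\lambda^k/q$ of one of the $2^{k+1}$ sums

$$\sum_{j\le k}\epsilon_jc_j(\zeta),\qquad(\epsilon_0,\dots,\epsilon_k)\in\{0,1\}^{k+1}.$$

This collection of sums depends only on $(k,x_k,\zeta)$. Let $Y(k,x_k,\zeta)$ be its closed neighborhood of radius $16\lambda^k/q$. By (13),

$$|Y(k,x_k,\zeta)|\le\frac{64(2\lambda)^k}q\le\frac{64e^2}q<\frac{500}q.$$

**Step 4: the set.** Let $N$ be the union of the compact sets

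$$\{(\zeta,\mathbf y):\ a+r_{k+1}\le\zeta\le a+r_k,\ \ \mathbf y\in Y(k,a,\zeta)^{d-1}\},$$

where $k$ runs over the active indices and $a$ runs over the possible values of $x_k$. The index $k$ in Step 3 does not depend on $y$, so the same $k$ serves for $y_1,\dots,y_{d-1}$. Thus $N$ has the required property.

For $k$ of stage $\ell$ there are $4m2^\ell$ values of $a$. The differences $r_k-r_{k+1}$ over the active indices of this stage add up to $2^{-\ell-1}$. Each of the $m$ stages therefore contributes volume at most $2m(500/q)^{d-1}$, which proves (8). ∎

### C. Proof of Proposition 3.3

**Step 1: parameters.** For an integer $q\ge4$, put $m=\lceil d\log_2q\rceil$ and $L=2mq$. Given a large $n$, choose the largest $q$ with $2^{3dL}\le n$. Up to factors depending on $d$, the numbers $L$, $m$ and $q$ are then $\ln n$, $\ln\ln n$ and $\ln n/\ln\ln n$, respectively.

Take $t$, $w$, $\sigma$ and $N$ from Proposition 3.4. Then

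$$|N|\le\eta:=2m^2(500/q)^{d-1}\le C_d/\Lambda_d(n).\tag{16}$$

Put $\delta=w^2=t^{4q}$. Since $t\le q^{-d}$, for all sufficiently large $n$ we have

$$300\cdot7^d(25L)^{d-1}\,t\le1,\qquad25d\,\delta\le t.\tag{17}$$

**Step 2: ellipsoids.** Partition $[0,1)^d$ into $2^{2dL}$ cells $B_i=\mathbf z_i+[0,\delta)^d$, and let $\mathbf v_i=\mathbf v(\mathbf z_i)$. For each $i$, every point of $\mathbb R^d$ has a unique representation $\mathbf z=\mathbf z_i+s\mathbf v_i+(0,\mathbf u)$. Define

$$g_i(\mathbf z)=(s-t)(3/4-s)-\|\mathbf u\|_2^2/w^2.$$

This is a positive multiple of an ellipsoidal function. If $g_i(\mathbf z)\ge0$, then $t\le s\le3/4$ and $\|\mathbf u\|_2\le w$. Hence

$$\{g_i\ge0\}\subseteq N\cap[-4,2]^d.\tag{18}$$

A point of $B_i+\tau\mathbf v_i$ has $s\in[\tau,\tau+\delta)$ and $\|\mathbf u\|_\infty\le5\delta$. For such a point, (17) gives $\|\mathbf u\|_2^2/w^2\le25d\delta\le t$. Since $\delta\le t\le1/50$,

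$$g_i\ge-2t\ \text{ on }B_i,\qquad g_i\ge1/50\ \text{ on }B_i+\tau\mathbf v_i\ \text{ for }\tau\in[1/4,1/2].\tag{19}$$

**Step 3: sharing the ellipsoids.** To use (3), each $g_i$ needs enough positive mass of its own to offset its negative values on $B_i$. We obtain it from the overlap count of Córdoba [5], applied in each coordinate.

For $\tau\in[1/4,1/2]$, let $\nu_i(\tau)\ge1$ be the number of indices $j$ for which $B_j+\tau\mathbf v_j$ meets $B_i+\tau\mathbf v_i$. Write $\mathbf z_i=(x,y_1,\dots,y_{d-1})$. Every such $\mathbf z_j$ also has first coordinate $x$. The product form of $\mathbf v$ gives $\nu_i(\tau)=\prod_{k=1}^{d-1}\nu(\tau,y_k)$, where

$$\nu(\tau,y)=\#\{y'\in\delta\mathbb Z\cap[0,1):\ |y-y'+\tau(\sigma(x,y)-\sigma(x,y'))|<\delta\}.$$

Fix $y'\ne y$. Dividing the last inequality by $\tau\ge1/4$ confines $1/\tau$ to an interval of length $8\delta/|y-y'|$. Since $\tau\le1/2$, this confines $\tau$ to an interval of length $2\delta/|y-y'|$. As $L\ge16$,

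$$4\int_{1/4}^{1/2}\nu(\tau,y_k)\,d\tau\le1+16\sum_{j=1}^{1/\delta}\frac1j\le17+32L\ln2\le25L.$$

The reciprocal of the product of the coordinates is convex on the positive orthant. Jensen's inequality therefore yields

$$4\int_{1/4}^{1/2}\frac{d\tau}{\nu_i(\tau)}\ge(25L)^{1-d}.\tag{20}$$

Define

$$U_i(\mathbf z)=\frac4{7^d}\int_{1/4}^{1/2}\frac{I_{B_i+\tau\mathbf v_i}(\mathbf z)}{\nu_i(\tau)}\,d\tau.$$

If $\mathbf z$ lies in $r$ of the cells $B_i+\tau\mathbf v_i$, then $\nu_i(\tau)\ge r$ for each of them. With (17)–(20), this gives

$$\sum_iU_i\le7^{-d}I_{[-4,2]^d},\qquad g_iU_i\ge0,\qquad\int g_iU_i\,d\mathbf z\ge\frac{(25L)^{1-d}}{50\cdot7^d}\,|B_i|\ge6t|B_i|.\tag{21}$$

**Step 4: passing to a probability measure.** Let $\mu$ be the law of $\boldsymbol\xi$ and $f$ its density. For a cube $Q=\mathbf c+r[0,1)^d$, put $Q^*=\mathbf c+r[-4,2]^d$. Consider finitely many cubes $Q$ of one grid such that

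$$0<\sup_{Q^*}f\le2\inf_{Q^*}f\tag{22}$$

for each of them, and let $T$ be their union.

Copy the cells and the functions $g_i$, $U_i$ to every $Q$ by the map $\mathbf z\mapsto\mathbf c+r\mathbf z$, keeping the values of the functions. Denote all the copies by $B_i$, $h_i$ and $U_i$, and let $\mathbf X=\mathbf h(\boldsymbol\xi)$. By (16), (18) and (22),

$$0<p(\mathbf X)\le2\eta\,\mu(T).\tag{23}$$

A point lies in at most $7^d$ of the cubes $Q^*$, so $U=\sum_iU_i\le1$. Put

$$W_i=U_i+(1-U)I_{B_i}.$$

Then $I_T\le\sum_iW_i\le1$. By (19), (21) and (22),

$$\int h_iW_i\,d\mu\ge3t\,\mu(B_i)-2t\,\mu(B_i)=t\,\mu(B_i)>0.\tag{24}$$

Hence (3) gives $\overline p(\mathbf X)\ge\mu(T)\ge p(\mathbf X)/(2\eta)$.

For statement (i), use a single small cube near a point at which $f$ is continuous and positive. Then (22) holds, and $\mu(T)$ can be made arbitrarily small. There are $2^{2dL}\le n$ constraints. Repeating one of them brings their number to $n$, and (16) gives (i).

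**Step 5: the Gaussian case.** Tile $T=[-L,L)^d$ by cubes of side $L^{-2}$. The number of constraints is $(2L^3)^d\,2^{2dL}\le2^{3dL}\le n$. The oscillation of $\ln f$ on each $Q^*$ is at most $6d(L+1)/L^2$, so (22) holds for large $n$. By (23), $p(\mathbf X)\le2\eta$.

It remains to allocate the mass outside $T$. Let $B_1$ be the cell whose lower corner is the origin, and add $(1-U)I_{\mathbb R^d\setminus T}$ to $W_1$. Now $\sum_iW_i=1$ everywhere.

The definition of $h_1$ gives $|h_1(\mathbf z)|\le C_dL^44^L(1+\|\mathbf z\|_2^2)$. Also, $\mu(\mathbb R^d\setminus T)\le2de^{-L^2/2}$. By the Cauchy–Schwarz inequality,

$$\int_{\mathbb R^d\setminus T}|h_1|\,d\mu\le C'_dL^44^Le^{-L^2/4}.$$

On the other hand, $B_1$ has side $L^{-2}4^{-L}$, so the surplus in (24) satisfies $t\,\mu(B_1)\ge e^{-C''_dL}$. For large $n$, the surplus exceeds the last integral, and $\int h_1W_1\,d\mu$ remains positive.

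By (3), $\overline p(\mathbf X)=1$, that is, $\underline F_{\mathbf X}(\mathbf 0)=0$. After repeating a constraint as before, (16) gives (ii). ∎
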